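# CHOICE OF KERNEL FOR LOG-CONCAVE DENSITIES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We ask how many observations a kernel estimator needs in $d$ dimensions before its integrated squared error is small in comparison with $\int f^2$. For the uniform density on a cube, elliptical kernels with monotone Fourier transform need $(cd)^{d/2}$ observations, whatever their order and bandwidth matrix. We prove that if the whole kernel may be chosen, then $\exp\{Cd(\log d)^{7/8}\}=d^{o(d)}$ observations suffice for every log-concave density, and that a suitable kernel can be found from the data. The source of the result is a reverse uncertainty principle for log-concave functions.

*Key words and phrases.* Convex body, curse of dimensionality, Fourier concentration, stochastic localization, variable-order kernel.

**1. Introduction.** Hall and Marron (1988) asked how much is gained by choosing the order of a kernel along with its bandwidth, and whether the data can make the choice. In one dimension the answers are now fairly complete. Exact calculations were given by Marron and Wand (1992) and Hansen (2005). Rigollet (2006) and Dalelane (2005) showed how to compete with all kernels whose Fourier transform is monotone. The ultimate benchmark is the optimal kernel of Watson and Leadbetter (1963).

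In many dimensions far more is at stake. Following Epanechnikov (1969) and Silverman (1986), we measure the curse of dimensionality by the sample size at which the relative error becomes small. For uniform densities on convex bodies, the usual Fourier estimate in terms of surface area, combined with Ball's (1991) reverse isoperimetric inequality, gives a sample size $(Cd)^{d/2}$. We shall see that no choice of order and bandwidth matrix improves on this for the cube. The log-concave maximum likelihood estimator is rate optimal up to logarithms in each fixed dimension [Kim and Samworth (2016), Kur, Dagan and Rakhlin (2019)], yet it also needs $(cd)^{d/2}$ observations, for the ball. The published lower bound for arbitrary estimators is only exponential in $d$.

We show that ordinary convolution kernels break the $d^{d/2}$ barrier. For every log-concave density, smooth or not, the best kernel has relative error tending to zero at a sample size $d^{o(d)}$. So does a kernel obtained by thresholding the empirical characteristic function. We do not reach a purely exponential bound: a factor $(\log d)^{7/8}$ remains in the exponent.

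The statement behind these results is that almost all the Fourier energy of a log-concave function lies on a set whose volume is within a factor $d^{o(d)}$ of the smallest allowed by the uncertainty principle. Average decay estimates, such as those of Brandolini, Hofmann and Iosevich (2003), and the Gaussian analogues of Klivans, O'Donnell and Servedio (2008), confine the energy to low frequencies. Here that is impossible, and we must prove sparsity among high frequencies, in directions which depend on the density.

Our proof uses Eldan's (2013) stochastic localization, viewed as a sequence of Gaussian observations as in El Alaoui and Montanari (2022). It also uses Moreau's (1965) envelopes, and the finite propagation method of Cheeger, Gromov and Taylor (1982). The main new device is a noisy proximal recursion, which records the directions in which a convex function bends while depending only mildly on the point at which it is run.

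Section 2 fixes notation. Section 3 treats the best kernel and Section 4 the data-driven one. Proofs are in Section 5.

**2. The setting.** Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, $d\ge2$, and characteristic function $\phi$. For a square integrable kernel $K$ with Fourier transform $\kappa$, put
$$\hat f(x)\equiv n^{-1}\sum_{j=1}^nK(x-X_j),\qquad \mathrm{ISE}\equiv\int(\hat f-f)^2,\qquad \mathrm{MISE}\equiv E(\mathrm{ISE}).\tag{2.1}$$
The bandwidth is absorbed into $K$. By Parseval's identity,
$$(2\pi)^d\,\mathrm{MISE}=\int|\phi|^2|1-\kappa|^2+n^{-1}\int|\kappa|^2(1-|\phi|^2).\tag{2.2}$$
Write $\mathrm{MISE}^*$ for the minimum over all $K$. Taking $\kappa$ to be an indicator shows that
$$(2\pi)^d\,\mathrm{MISE}^*\le\int\min(|\phi|^2,n^{-1}).\tag{2.3}$$

Call a kernel *elliptical* if $\kappa(t)=k(|Mt|)$, with $M$ a nonsingular matrix and $k$ a nonincreasing function taking values in $[0,1]$. The choice $k(s)=\exp(-s^p)$ gives the multivariate form of Hall and Marron's kernel of order $p$. Their two kernels of infinite order also extend in this way. We write $K_p$ for the univariate kernel with transform $\exp(-|t|^p)$.

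The letters $c$ and $C$ denote positive absolute constants.

**3. MISE analysis.** Our main result is

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Put*
$$N_d\equiv\exp\{Cd(\log d)^{7/8}\},\qquad \varepsilon_d\equiv C\exp\{-\tfrac14(\log d)^{1/2}\}.$$
*For every log-concave density $f$ on $\mathbb R^d$:*

(a) $\displaystyle\int_{\{|\phi|\le1/N_d\}}|\phi|^2\le\varepsilon_d\int|\phi|^2$;

(b) $\mathrm{MISE}^*\le2\varepsilon_d\int f^2$ *whenever* $n\ge N_d^3$.

Order and bandwidth matrix alone cannot deliver this.

THEOREM 3.2. *There is an absolute constant $c>0$ such that, if $f$ is uniform on a cube and an elliptical kernel has $\mathrm{MISE}\le c\int f^2$, then $n\ge(cd)^{d/2}$.*

REMARK 3.1. Let $f$ be uniform on a convex body of volume 1. Since $|\phi|\le1$, any set carrying half of $\int|\phi|^2$ has volume at least $(2\pi)^d/2$. By part (a), a set of volume at most $(2\pi)^dN_d^2$ carries almost all of it. This resembles Mansour's (1995) theorem on the Fourier sparsity of Boolean formulas, although the methods differ.

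REMARK 3.2. Exponential growth is unavoidable. Minimizing (2.2) pointwise, for the standard normal density, gives
$$\frac{\mathrm{MISE}^*}{\int f^2}=E\,\frac{1-e^{-|T|^2}}{1+(n-1)e^{-|T|^2}},\qquad T\sim N(0,I/2).$$
This tends to 1 if $n\le e^{d/3}$. Kur, Dagan and Rakhlin (2019) prove an exponential lower bound for all estimators, in Hellinger loss. Whether $N_d$ may be replaced by $C^d$, for a fixed small error, is left open.

REMARK 3.3. The log-concave maximum likelihood estimator vanishes outside the convex hull of the sample. For the uniform density on a ball, that hull misses most of the volume unless $n\ge(cd)^{d/2}$ [Bonnet, Kabluchko and Turchi (2021)].

REMARK 3.4. Kernel order has an essential role in the proof. We split $f$ approximately into overlapping pieces, and smooth each with its own bandwidth matrix and an elliptical kernel of order $p\approx\log d$. The frequency volume of such a kernel contains the factor $\Gamma(1+d/p)$. Any fixed order would therefore reintroduce a power of $d^d$.

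**4. A data-driven kernel.** The kernel in Theorem 3.1 depends on $f$, but it is easy to imitate. Let $\hat\phi$ be the empirical characteristic function and $\hat\Sigma$ the sample covariance matrix. Use in (2.1) the kernel with transform
$$\hat\kappa(t)\equiv1\{|\hat\phi(t)|\ge n^{-1/4},\ t^T\hat\Sigma t\le n^2\}.\tag{4.1}$$

THEOREM 4.1. *If $f$ is log-concave and $n\ge(2N_d)^4$, then the estimator with kernel* (4.1) *satisfies*
$$P\Big(\mathrm{ISE}>\varepsilon_d^{1/2}\int f^2\Big)\le C\varepsilon_d^{1/2}.$$

REMARK 4.1. The kernel (4.1) has infinite order, is affine equivariant and makes no use of log-concavity. Thresholding $\hat\phi$ is a known device; see Bernacchia and Pigolotti (2011). What is new is the guarantee.

REMARK 4.2. Suppose $f$ is uniform on a convex body. When $\mathrm{ISE}\le\varepsilon\int f^2$ with $\varepsilon$ small, Chebyshev's inequality shows that the set $\{\hat f\ge\frac12\int\hat f^2\}$ differs from the body by at most $C\varepsilon$ times its volume. Thus a kernel estimator recovers any convex body from $d^{o(d)}$ points.

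**5. Proofs.** We may assume that $d$ is large. Put
$$\lambda\equiv\log d,\quad\theta\equiv e^{-\lambda^{7/8}},\quad R\equiv e^{\lambda^{3/4}},\quad\Lambda\equiv e^{\lambda^{1/2}},\quad\tau\equiv\theta^5,\quad B\equiv5d/\theta .$$
Write $|v|_N^2\equiv v^TNv$. Let $\gamma_N$ be the centered normal law, or density, with covariance $N$. The symbols $G,G_i$ denote independent standard normal vectors, and KL denotes relative entropy. Norms of matrices and tensors are Hilbert–Schmidt norms.

We use the following published results.

(i) If $X$ has density $e^{-U}$ with $\nabla^2U\succ0$, then $\operatorname{var}F(X)\le E|\nabla F|^2_{(\nabla^2U)^{-1}}$ [Brascamp and Lieb (1976)]. In particular, if $X$ has a log-concave density relative to a normal law with covariance $N$, it satisfies the Poincaré inequality $\operatorname{var}F(X)\le E|\nabla F|_N^2$.

(ii) In the latter case, $EF(X-EX)\le EF(N^{1/2}G)$ for convex $F$ [Hargé (2004)].

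(iii) If $\nu$ has density $e^F$ relative to a normal law $\gamma$ with covariance $N$, then $\mathrm{KL}(\nu\|\gamma)\le\frac12E_\nu|\nabla F|_N^2$. If $N=tI$, the two laws have a coupling with mean squared distance at most $2t\,\mathrm{KL}(\nu\|\gamma)$. These are the inequalities of Gross and Talagrand; see Bakry, Gentil and Ledoux (2014).

(iv) Every symmetric convex body has a linear image $W$ with $E\|G\|_W=1$ and $\operatorname{vol}W\le(C\lambda)^d$. This is the $\ell$-position combined with Urysohn's inequality; see Pisier (1989).

*Preparation.* Write $g_0\equiv f^2/\int f^2=e^{-U_0}/Z_0$, with $U_0$ convex, lower semicontinuous and of minimum 0. For any such function $U$, convexity between $x$ and a minimizer gives $\int e^{-U/2}\le2^d\int e^{-U}$. Hence $\{U>4d\}$ has probability at most $e^{-d}$ under the density proportional to $e^{-U}$.

Let $L\equiv\{U_0\le4d\}$. Averaging over $z\in L$ gives a point for which $W\equiv(L-z)\cap(z-L)$ has volume at least $2^{-d}\operatorname{vol}L$. Theorem 3.1 is affine invariant, so we may take $W$ as in (iv). Since $Z_0\le2\operatorname{vol}L$,
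$$\operatorname{vol}(L+2W)\le(C\lambda)^d,\qquad\int g_0^{1/2}\le(C\lambda)^d,\qquad\|v\|_W\le2|v|.\tag{5.1}$$

Let $U(x)\equiv\inf_{x'}\{U_0(x')+B\|x-x'\|_W\}$, and let $g$ be the density proportional to $e^{-U}$. Then $U$ is convex and $B$-Lipschitz for $\|\cdot\|_W$, and $\{U\le4d\}\subset L+W$. As $0\le U\le U_0$, convexity gives
$$\sup_{w\in W}w\cdot\nabla U(x)\le4d+(x-z)\cdot\nabla U(x).$$
The right side has mean $5d$ under $g$. The left side is nonnegative, and equals $B$ almost everywhere on $\{U<U_0\}$. So this set has $g$-probability at most $\theta$. Elsewhere $g\le g_0$. Therefore
$$\int(g^{1/2}-g_0^{1/2})^2\le2\theta.\tag{5.2}$$

*Schemes.* We shall construct a partition of unity, indexed by a label $\omega$, each of whose members carries its own metric. A *scheme* consists of positive definite matrices $Q=Q_\omega$ and positive functions $\ell_\omega$ such that
$$\pi_\omega\equiv\ell_\omega*\gamma_{Q^{-1}}\quad\text{satisfies}\quad\int\pi_\omega(x)\,d\omega=1\ \text{ for all }x.$$
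It defines random variables $(X,Y,\omega)$ with joint density $g(x)\gamma_{Q^{-1}}(y-x)\ell_\omega(y)$. The law of $X$ given $(Y,\omega)$ does not involve $\ell_\omega$. Put
$$V\equiv V_Q\equiv-\log(g*\gamma_{Q^{-1}}),\quad S\equiv\nabla V(Y),\quad H\equiv\nabla^2V(Y),\quad\hat H\equiv Q^{-1/2}HQ^{-1/2},$$
$$\xi\equiv S-\nabla\log\ell_\omega(Y),\qquad a\equiv E\operatorname{tr}\hat H,\qquad b\equiv E|\nabla\log\ell_\omega(Y)|^2_{Q^{-1}}.$$
The function $V$ is smooth and convex, and $0\preceq\hat H\preceq I$. *Normalized coordinates* are those in which $Q_\omega=I$. Our aim is to make $a$ and $b$ small while $\det Q\le d^{d+o(d)}$.

Two operations produce new schemes. Each extends the probability space without altering the law of the existing variables.

A *refinement* chooses $Q'_\omega\succeq Q_\omega$ and replaces $\ell_\omega$ by $\ell_\omega*\gamma_N$, where $N\equiv Q^{-1}-Q'^{-1}$. Given $(Y,\omega)$, the new variable $Y'$ has density proportional to $e^{-V_{Q'}}$ relative to $N(Y,N)$.

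A *labelling* draws $u$ from a density $k(u\mid Y,\omega)$ and appends it to $\omega$. It multiplies $\ell_\omega$ by $k$, leaves $Q,Y,H$ unchanged, and increases $b$ by $E|\nabla_y\log k|^2_{Q^{-1}}$.

For positive semidefinite $H$ and $N$ define $[H]_N\equiv(H^{-1}+N)^{-1}$, in the sense that
$$v^T[H]_Nv=\min_w\{|v-Nw|_H^2+|w|_N^2\}.$$
This is concave and increasing in $H$, decreasing in $N$, and satisfies $[[H]_N]_{N'}=[H]_{N+N'}$.

LEMMA 5.1. (a) *Under a refinement, conditionally on $(Y,\omega)$,*
$$ES'=S,\qquad EH'=H+\operatorname{cov}S',\qquad E[H']_N\preceq H.$$
*If $Q'=qQ$ then $EH'\preceq qH$. If $Q'\succeq qQ$ then $b'\le b/q$.*

(b) *In normalized coordinates, $\|\nabla^3V\|^2\le4\operatorname{tr}\nabla^2V$ at every point.*

(c) $E|S|^2_{Q^{-1}}+E|\xi|^2_{Q^{-1}}=2a+b$.

(d) *If $Q\succeq qI$ then $\operatorname{tr}\hat H\le Bq^{-1/2}$.*

PROOF. (a) The identities follow on differentiating $e^{-V_Q}=e^{-V_{Q'}}*\gamma_N$. By (i), $\operatorname{cov}S'\preceq E\{H'(H'+N^{-1})^{-1}H'\}$, which is the third assertion; singular $N$ follow by continuity. If $Q'=qQ$, then $H'\preceq qQ$ implies $[H']_N\succeq H'/q$. The new value of $\nabla\log\ell_\omega$ is the conditional mean of the old one given $(Y',\omega)$, which bounds $b'$.

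(b) Condition on $Y$, and let $x$ be the centered version of $X$. Its covariance is $I-H$, and its third moment tensor is $-\nabla^3V$. By (i), the form
$$\mathcal D(F_1,F_2)\equiv E\nabla F_1\cdot\nabla F_2-\operatorname{cov}(F_1,F_2)$$
is positive semidefinite. For $F=x^TMx$ with $M$ symmetric,
$$\mathcal D(x_i,x_i)=H_{ii},\qquad\mathcal D(x_i,F)=-E(x_iF),\qquad\mathcal D(F,F)\le4\|M\|^2.$$
Apply the Cauchy–Schwarz inequality, maximize over $M$ and sum over $i$.

(c) Given $\omega$, the density of $Y$ is proportional to $e^{-V}\ell_\omega$. So for smooth vector fields $F$ that are bounded in $y$ along with their derivatives,
$$E\operatorname{div}F(Y,\omega)=E\{F(Y,\omega)\cdot\xi\}.\tag{5.3}$$
In particular $a=E(S^TQ^{-1}\xi)$. Now expand $b=E|S-\xi|^2_{Q^{-1}}$.

(d) Conditionally on $(Y,\omega)$ we have $S=E\nabla U(X)$. Differentiating and using (ii),
$$\operatorname{tr}\hat H=E\{\nabla U(X)\cdot(X-EX)\}\le B\,E\|Q^{-1/2}G\|_W\le Bq^{-1/2}.\qquad\square$$

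Let $V^*$ be the convex conjugate of $V$, and put
$$D(z)\equiv V(Y)+V^*(z)-Y\cdot z\ge0.$$
Thus $D(z)$ is small when $z$ is nearly a subgradient of $V$ at $Y$.

LEMMA 5.2. *Condition on $(Y,\omega)$ and use normalized coordinates. There is a random vector $z^*$, coupled with a standard normal vector $G_0$, such that*
$$ED(z^*)\le2\tau\operatorname{tr}H,\qquad E|z^*-S-\tau^{1/2}HG_0|^2\le C\tau^2\operatorname{tr}H.$$

PROOF. Refine with $N=\tau I$, write $V'\equiv V_{Q'}$, and take $z^*\equiv S'$. Bounding $V'$ below by its tangent at $Y'$ gives
$$V^*(S')\le Y'\cdot S'-V'(Y')+\tfrac12\tau|S'|^2.$$
The quantity $V(Y)-EV'(Y')$ is the relative entropy of $Y'$ with respect to $N(Y,\tau I)$. By (iii) it is at most $\frac12\tau E|S'|^2$. Integration by parts gives
$$E\{(Y'-Y)\cdot S'\}=\tau E(\operatorname{tr}H'-|S'|^2).$$
Adding these, $ED(S')\le\tau E\operatorname{tr}H'\le2\tau\operatorname{tr}H$.

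The law of $Y'$ has Poincaré constant at most $\tau$. Lemma 5.1(a) and (b) give $0\preceq EH'-H\preceq2\tau H$ and $E\|\nabla^3V'(Y')\|^2\le C\operatorname{tr}H$. Hence $E\|H'-H\|^2\le C\tau\operatorname{tr}H$. By a second use of the Poincaré inequality,
$$E|S'-S-H(Y'-EY')|^2\le C\tau^2\operatorname{tr}H.$$
Relative to $N(EY',\tau I)$, the log-density of $Y'$ has gradient $S-S'$. By (iii) there is a coupling with
$$E|Y'-EY'-\tau^{1/2}G_0|^2\le\tau^2E|S'-S|^2\le2\tau^3\operatorname{tr}H.\qquad\square$$

The next lemma is the central step. It produces a label which reveals a small subspace containing nearly all of $\hat H^2$. Although the accuracy is a power of $\theta$, the bound on $b$ grows only by a power of $\Lambda$.

LEMMA 5.3. *Suppose $a\le\bar a$ and $b\le\bar b$, where $d^{-1}\le\bar a\le\tau^4\bar b$ and $\bar b\le d$. There is a labelling after which $b\le\Lambda^8\bar b$, and an orthogonal projection $\Pi$ determined by the enlarged label, such that*
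$$E\operatorname{rank}\Pi\le2d/\Lambda,\qquad E\operatorname{tr}\{(I-\Pi)\hat H^2\}\le\theta^2\bar a.$$

PROOF. Use normalized coordinates. Put $\mu\equiv\tau(\bar a\bar b)^{1/2}$, so that $\bar a\le\mu\le\tau^3d$. Let $\epsilon_i\equiv\Lambda^{i-1}/\tau$, and let $m$ be the largest integer with $\epsilon_m\le d/(\mu\Lambda^3)$. Then $2\le m\le2\lambda^{1/2}+1$. Define
$$\Gamma\equiv m^24^m\le\Lambda^3,\qquad A\equiv\Gamma\bar b/\mu,\qquad\sigma_i^2\equiv\epsilon_i/A.$$
Let $M_i(u)\equiv\min_w\{V(w)+|u-w|^2/(2\epsilon_i)\}$. With noise independent of all existing variables, set
$$z_0\equiv S+\tau^{1/2}HG_0,\qquad u_i\equiv Y+\epsilon_iz_{i-1}+\sigma_iG_i,\qquad z_i\equiv\nabla M_i(u_i),\qquad1\le i\le m.\tag{5.4}$$
The new label is $u_m$. Put
$$C_i\equiv\epsilon_i\nabla^2M_i(u_i),\qquad T_i\equiv\epsilon_i^{-1}E\operatorname{tr}C_i,\qquad T\equiv\max_iT_i,\qquad\Delta^2\equiv\max_iE|z_i-z_0|^2.$$
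Note that $0\preceq C_i\preceq I$. Let $\Pi$ be the spectral projection of $C_m$ for $[\frac12,1]$. It is a function of $(\omega,u_m)$.

*Step 1: the recursion moves little.* By convex duality, $z_i$ minimizes
$$D(z)-\sigma_iG_i\cdot z+\tfrac12\epsilon_i|z-z_{i-1}|^2.$$
Compare it with $z^*$ when $i=1$, and with $z_{i-1}$ when $i>1$. These competitors are independent of $G_i$, and Gaussian integration by parts gives $E(\sigma_iG_i\cdot z_i)=\epsilon_iT_i/A$. Sum the comparisons up to $i$. Since $D\ge0$,
$$\tfrac12\epsilon_iE|z_i-z_{i-1}|^2\le ED(z^*)+\tfrac12\epsilon_1E|z^*-z_0|^2+2\epsilon_iT/A.$$
By Lemma 5.2,
$$\Delta\le Cm\{\tau\bar a^{1/2}+(T/A)^{1/2}\}.\tag{5.5}$$

Let $Z_i$ be the Jacobian of $z_i$ with respect to $Y$, the noise being held fixed. Then
$$Z_0=H+\tau^{1/2}\nabla^3V(Y)G_0,\qquad Z_i=C_i\cdots C_1Z_0+\sum_{j\le i}\epsilon_j^{-1}C_i\cdots C_j.$$
Lemma 5.1(c) gives $E|\xi|^2\le3\bar b$. By (5.3),
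$$E\operatorname{tr}Z_i=E\operatorname{tr}Z_0+E\{(z_i-z_0)\cdot\xi\}\le\bar a+\Delta(3\bar b)^{1/2}.$$
Since the $C_i$ are positive semidefinite contractions,
$$|\operatorname{tr}(C_i\cdots C_j)|\le\operatorname{tr}C_j,\qquad|\operatorname{tr}(C_i\cdots C_1H)|\le\operatorname{tr}H.$$
By Lemma 5.1(b),
$$E|\operatorname{tr}\{C_i\cdots C_1(Z_0-H)\}|\le(E\|C_1\|^2)^{1/2}(4\tau\bar a)^{1/2}\le2(\bar aT_1)^{1/2}.$$
Consequently
$$T_i\le2\bar a+\Delta(3\bar b)^{1/2}+2(\bar aT_1)^{1/2}+\sum_{j<i}T_j,$$
whence $T\le C2^m(\bar a+\Delta\bar b^{1/2})$. Substituting (5.5) gives $T\le Cm2^m\mu+C(T\mu)^{1/2}$. As $\mu/A=\tau^2\bar a/\Gamma$, we conclude that
$$T\le Cm2^m\mu\le\Lambda^2\mu,\qquad\Delta\le Cm\tau\bar a^{1/2}.\tag{5.6}$$
In particular, $E\operatorname{rank}\Pi\le2\epsilon_mT\le2d/\Lambda$.

*Step 2: the label depends mildly on $Y$.* Write down the joint density of $(G_0,u_1-y,\dots,u_{m-1}-y,u_m)$ given $Y=y$. It is a product of normal densities. Its logarithmic gradient in $y$ is
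$$\frac{\epsilon_1}{\sigma_1}Z_0^TG_1+\sum_{i=2}^m\frac{\Lambda}{\sigma_i}C_{i-1}G_i+\frac1{\sigma_m}G_m.$$
The vector $\nabla_y\log k(u_m\mid y,\omega)$ is a conditional mean of this expression. All terms but the last are martingale differences, and $E\|Z_0\|^2\le5\bar a$. So
$$E|\nabla_y\log k|^2\le2A(5\bar a/\tau+m\Lambda T+d/\epsilon_m)\le2A\mu(5+m\Lambda^3+\Lambda^4)\le C\Lambda^7\bar b.$$

*Step 3: the label reveals the subspace.* The Jacobian of $z_m$ with respect to $G_0$ is $\tau^{1/2}PH$, where $P\equiv C_m\cdots C_1$. Gaussian integration by parts and (5.6) give
$$E\operatorname{tr}\{H(I-P)H\}=\tau^{-1/2}E\{HG_0\cdot(z_0-z_m)\}\le Cm\tau^{1/2}\bar a.$$
For any vector $v$,
$$2v\cdot(I-P)v=|v-Pv|^2+|v|^2-|Pv|^2.$$
With $w\equiv C_{m-1}\cdots C_1v$, the definition of $\Pi$ gives
$$3|(I-\Pi)Pv|^2\le|w|^2-|C_mw|^2\le|v|^2-|Pv|^2.$$
Hence $|(I-\Pi)v|^2\le4v\cdot(I-P)v$. Apply this to the columns of $H$, and note that $Cm\tau^{1/2}\le\theta^2$. $\square$

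LEMMA 5.4. *There is a scheme, built from refinements and $\nu\le C\lambda^{3/8}$ labellings, for which $a,b\le\theta$, $Q\succeq I$ and*
$$P\{\det Q>d^d\exp(Cd\lambda^{7/8})\}\le\Lambda^{-2/3}.\tag{5.7}$$
*Moreover, let $Q_j$ and $\xi_j$ refer to the scheme just after the $j$th labelling. There are constants $t_j>0$ with*
$$Q_j\preceq t_jQ,\qquad t_jE|\xi_j|^2_{Q_j^{-1}}\le2\theta.\tag{5.8}$$

PROOF. Put
$$J\equiv\lceil6\lambda^{1/4}\rceil,\qquad\rho\equiv\theta\Lambda^{8J},\qquad a_s\equiv\theta^{22}\rho^sd,\qquad q_0\equiv25\theta^{-46}.$$
Let $r$ be the least integer with $\rho^rd\le\theta$. Then $r\le C\lambda^{1/8}$ and $\theta^{-r}\le d\exp(C\lambda^{7/8})$. Also $a_s\ge d^{-1}$ for $s<r$.

Start with no label, $\ell\equiv1$ and $Q=q_0I$. We show that at the start of round $s$, for $0\le s\le r$,
$$a\le a_s,\qquad b\le\rho^sd.\tag{5.9}$$
For $s=0$ this follows from Lemma 5.1(d).

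In round $s<r$, first refine $Q$ to $Q/\theta$. Then repeat the following step $J$ times: apply Lemma 5.3, and refine $Q$ to
$$Q^{1/2}\{I+(R-1)\Pi\}Q^{1/2}.\tag{5.10}$$

*Small eigenvalues contribute little.* Use coordinates in which the matrix at the start of the round is $I$. By Lemma 5.1(a) and concavity, $E\operatorname{tr}[H]_{I-Q^{-1}}$ does not increase during the round. Hence $E\operatorname{tr}\{H(I+H)^{-1}\}\le a_s$. After the first refinement, the ordered eigenvalues of $\hat H$ are at most $\theta$ times those of $H$. So for the rest of the round
$$E\operatorname{tr}\min(\hat H,\theta)\le2\theta a_s,\qquad a\le2a_s,\tag{5.11}$$
the minimum being applied to eigenvalues.

The $i$th application of Lemma 5.3 is therefore legitimate with $\bar a=2a_s$ and $\bar b=\theta\Lambda^{8(i-1)}\rho^sd$. Thus $b\le\rho^{s+1}d$ from the first refinement onward. Since $x\le\min(x,\theta)+x^2/\theta$ for $x\ge0$, each projection satisfies
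$$E\operatorname{tr}\{(I-\Pi)\hat H\}\le4\theta a_s.$$

*Large eigenvalues are removed.* For $q\ge1$, let $a(q)$ be the value that $a$ would take if $Q$ were refined to $qQ$. Let $a^+(q)$ be the same quantity after the step (5.10). In normalized coordinates the new matrix $Q^+$ obeys
$$Q^+\preceq RI,\qquad(Q^+)^{-1}\preceq R^{-1}I+(I-\Pi).$$
Write $\bar H(Q')$ for the conditional mean of the Hessian after refinement to $Q'$. By Lemma 5.1(a),
$$\bar H(qQ^+)\preceq\bar H(qRI)\preceq qRH.$$
It follows that
$$a^+(q)\le a(qR)+R\,E\operatorname{tr}\{(I-\Pi)\hat H\}\le a(qR)+4R\theta a_s.$$
Iterate $J$ times. As $R^J\ge d^6$, Lemma 5.1(d) gives $a(R^J)\le\theta^{22}d^{-2}\le\theta a_s$. So the round ends with
$$a\le(1+4JR)\theta a_s\le a_{s+1}.$$
This proves (5.9).

There are $\nu=rJ$ labellings, and the final matrix has
$$\log\det Q=d\log(q_0\theta^{-r})+\log R\sum\operatorname{rank}\Pi.$$
The last term has mean at most $C\lambda^{9/8}d/\Lambda$, so Markov's inequality gives (5.7). For a labelling in round $s$, take $t_j\equiv\theta^{r-s-1}$. Lemma 5.1(c) gives $E|\xi_j|^2_{Q_j^{-1}}\le2\rho^{s+1}d$, and (5.8) follows. $\square$

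From now on we use this scheme. Let $p$ be the least even integer exceeding $\lambda$. We must ensure that smoothing errors from different members of the partition do not pile up in one place.

LEMMA 5.5. *There are sets $\Omega_\omega\subset L+W$ with $P(X\notin\Omega_\omega)\le\Lambda^{-1/2}$, empty when $\det Q_\omega$ exceeds the bound in* (5.7)*, and for $T=1,2,4,\dots$ there are positive functions $\pi^T_\omega$ with $\int\pi_\omega^T\,d\omega\equiv1$, such that for $x\in\Omega_\omega$,*
$$|\nabla\log\pi_\omega(x)|_{Q^{-1}}\le1,\qquad\pi_\omega(x)\le\exp(2T^{1+1/p})\inf_{|v|_Q\le T}\pi_\omega^T(x+v).\tag{5.12}$$

PROOF. Let $k_j$ be the density of the $j$th label, regarded as a function of the point $Y_j$ at which it was drawn. Put $s_j\equiv\nu Tt_j$ and
$$k_j^T\equiv k_j*\gamma_{s_jQ_j^{-1}},\qquad k_j^-(y)\equiv\inf_vk_j^T(y+v)\exp(|v|_{Q_j}^2/s_j)\le k_j^T(y).$$
We claim that
$$E\log\{k_j(Y_j)/k_j^-(Y_j)\}\le\tfrac12s_jE|\xi_j|^2_{Q_j^{-1}}.\tag{5.13}$$

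Condition on the first $j$ labels, use normalized coordinates and drop the index $j$. Put $Z\equiv Y+(s/2)^{1/2}G$. Draw $Y''$ independently from the conditional law of $Y$ given $Z$, so that $Y''$ has the law of $Y$. Let $\eta_Y$ be the law of $Y''$ given $Y$. By convexity of relative entropy and (iii),
$$E\,\mathrm{KL}\{\eta_Y\|N(Y,sI)\}\le E\,\mathrm{KL}\{\mathcal L(Y\mid Z)\|N(Z,sI/2)\}\le\tfrac14sE|\xi|^2.$$
For any law $\eta$ we have $|\operatorname{mean}\eta-y|^2\le2s\,\mathrm{KL}\{\eta\|N(y,sI)\}$. Therefore
$$\mathrm{KL}\{\eta\|N(y+v,sI)\}\le2\,\mathrm{KL}\{\eta\|N(y,sI)\}+|v|^2/s.$$
Jensen's inequality now gives
$$\log k^-(Y)\ge\int\log k\,d\eta_Y-2\,\mathrm{KL}\{\eta_Y\|N(Y,sI)\}.$$
Taking expectations proves (5.13).

For fixed $\omega$, $\pi_\omega(x)$ is the integral of $\prod_jk_j(x+w_j)$ against a normal law for $(w_1,\dots,w_\nu)$ which does not depend on $x$. Define $\pi^T_\omega$ and $\pi^-_\omega$ by substituting $k_j^T$ and $k_j^-$ for $k_j$. Each $k_j^T$ is again a density in the $j$th label, so $\int\pi^T_\omega\,d\omega=1$ and $\int\pi^-_\omega\,d\omega\le1$. By (5.8),
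$$\pi^T_\omega(x+v)\ge\pi^-_\omega(x)\exp(-|v|_Q^2/T).$$

Let $F\equiv\log\{\pi_\omega(X)/\pi_\omega^-(X)\}$. Then $Ee^{-F}\le1$, and $e^{-F}$ is the conditional mean of $\prod_j(k_j^-/k_j)(Y_j)$ given $(X,\omega)$. By Jensen's inequality, (5.13) and (5.8), $EF\le\nu^2T\theta$. Markov's inequality for the nonnegative variable $F+e^{-F}-1$ yields
$$P(F>T^{1+1/p})\le C\nu^2\theta T^{-1/p}.$$
These probabilities sum over $T=1,2,4,\dots$ to at most $C\nu^2p\theta$.

Finally, $\nabla\log\pi_\omega(X)$ is the conditional mean of $\nabla\log\ell_\omega(Y)$ given $(X,\omega)$. Hence
$$E|\nabla\log\pi_\omega(X)|^2_{Q^{-1}}\le\theta.\tag{5.14}$$
Take $\Omega_\omega$ to be the set where all the required conditions hold. Combine the estimates above with (5.7) and $P(X\notin L+W)\le e^{-d}$. $\square$

PROOF OF THEOREM 3.1. Put $\psi\equiv g^{1/2}$, and write $\mathcal F$ for the Fourier transform. We shall construct $\tilde\psi$ with
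$$\|\psi-\tilde\psi\|_2\le C\Lambda^{-1/4},\qquad\|\mathcal F\tilde\psi\|_1\le\exp(Cd\lambda^{7/8}).\tag{5.15}$$

*Step 1: decomposition.* Define
$$w_\omega\equiv\{(e^{-V}\ell_\omega)*\gamma_{Q^{-1}}\}^{1/2}.$$
Then $\iint w_\omega^2\,dx\,d\omega=1$. Convolution decreases Fisher information, so
$$4\iint|\nabla w_\omega|^2_{Q^{-1}}\le E|\xi|^2_{Q^{-1}}\le3\theta.\tag{5.16}$$

The functions $\pi_\omega\psi^2$ and $w_\omega^2$ are marginals of the densities
$$g(x)\gamma_{Q^{-1}}(y-x)\ell_\omega(y)\qquad\text{and}\qquad e^{-V(y)}\gamma_{Q^{-1}}(y-x)\ell_\omega(y),$$
whose relative entropy is $E\{V_Q(Y)+\log g(X)\}$. To bound it, refine successively to $2Q,4Q,\dots,2^lQ$, where $l\equiv\lceil3\log_2d\rceil$. Throughout, $a,b\le\theta$. By (iii) and Lemma 5.1(c), each refinement lowers $EV(Y)$ by at most $3\theta/2$. Since $|\nabla U|\le2B$, (iii) bounds the remaining relative entropy by $2B^22^{-l}\le\theta$. Therefore
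$$\iint(w_\omega-\pi_\omega^{1/2}\psi)^2\le C\lambda\theta.\tag{5.17}$$

Now define, with empty suprema equal to 0,
$$\chi_\omega(x)\equiv\sup_{x'\in\Omega_\omega}\pi_\omega(x')^{1/2}(1-4|x-x'|_Q)_+,\qquad\bar\chi_\omega(x)\equiv\sup_{x'\in\Omega_\omega,\ |x-x'|_Q<1/2}\pi_\omega(x')^{1/2}.$$
The function $\log\pi_\omega(x)+\frac12|x|_Q^2$ is convex. With the first part of (5.12), this shows that $\chi_\omega\le\pi_\omega^{1/2}$, with equality on $\Omega_\omega$. The function $\chi_\omega$ is Lipschitz, and its gradient agrees with that of $\pi_\omega^{1/2}$ almost everywhere on $\Omega_\omega$. Hence
$$|\nabla\chi_\omega|_{Q^{-1}}\le4\bar\chi_\omega\beta_\omega,$$
where $\beta_\omega\equiv|\nabla\log\pi_\omega|_{Q^{-1}}$ on $\Omega_\omega$ and $\beta_\omega\equiv1$ elsewhere. By Lemma 5.5 and (5.14), $\beta_\omega\le1$ and $E\beta_\omega(X)^2\le2\Lambda^{-1/2}$.

Our pieces are $\psi_\omega\equiv\chi_\omega w_\omega$. By the Cauchy–Schwarz inequality and (5.17),
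$$\Big\|\int\psi_\omega\,d\omega-\psi\Big\|_2^2\le\iint\frac{(\psi_\omega-\pi_\omega\psi)^2}{\pi_\omega}\le C\lambda\theta+2P(X\notin\Omega_\omega)\le C\Lambda^{-1/2}.\tag{5.18}$$
By (5.16) and (5.17), with $0/0=0$,
$$\mathcal E\equiv\iint\bar\chi_\omega^{-2}|\nabla\psi_\omega|^2_{Q^{-1}}\le\iint(|\nabla w_\omega|_{Q^{-1}}+4\beta_\omega w_\omega)^2\le C\Lambda^{-1/2}.\tag{5.19}$$
The proof of Lemma 5.5 in fact gives $P(X\notin\Omega_\omega)\le2\Lambda^{-2/3}$, since every contribution other than (5.7) is $O(\lambda^2\theta)$. So (5.19) holds with $C\Lambda^{-2/3}$ on the right, and we shall use it in that form.

*Step 2: smoothing with a kernel of order $p$.* Let $\Psi_\omega(s)$ be the function with Fourier transform $\cos(s|t|_{Q^{-1}})\mathcal F\psi_\omega(t)$. It solves the wave equation for the norm $|\cdot|_Q$, with initial value $\psi_\omega$ and initial velocity zero. At time $s'$, where $|s'|\le|s|$, its energy in an open set is at most the initial energy in the $|s|$-neighborhood of that set. Integrating over the level sets of $1/\pi^T_\omega$, and then over $s'$, gives
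$$\int\frac{\{\psi_\omega-\Psi_\omega(s)\}^2}{\pi^T_\omega}\le s^2\int|\nabla\psi_\omega(x)|^2_{Q^{-1}}\sup_{|v|_Q\le|s|}\frac1{\pi^T_\omega(x+v)}\,dx.$$
Take the least $T\in\{1,2,4,\dots\}$ with $T\ge|s|+\frac12$, so that $T\le2|s|+1$. By (5.12), the supremum is at most $\exp(2T^{1+1/p})/\bar\chi_\omega(x)^2$. Since $\int\pi^T_\omega\,d\omega=1$, the Cauchy–Schwarz inequality gives
$$\Big\|\int\{\psi_\omega-\Psi_\omega(s)\}\,d\omega\Big\|_2\le|s|\exp\{(2|s|+1)^{1+1/p}\}\,\mathcal E^{1/2}.\tag{5.20}$$

The kernel $K_p$ satisfies $|K_p|\le C$ and
$$|K_p(s)|\le C|s|\exp[-\{|s|/(6p)\}^{1+1/p}],\qquad|s|\ge6p.\tag{5.21}$$
To see this for $s>0$, move the contour in $(2\pi)^{-1}\int\exp(its-t^p)\,dt$ to height $y\equiv\{s/(6p)\}^{1/p}/(3p)$. There, $\operatorname{Re}(t+iy)^p$ is at least $t^p/2$ if $|t|\ge2py$, and at least $-(3py)^p$ otherwise.

Let $h\equiv(60p)^{-1}$ and
$$\tilde\psi\equiv\iint h^{-1}K_p(s/h)\,\Psi_\omega(s)\,ds\,d\omega.$$
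By (5.21), $|K_p(s/h)|\le Cp|s|\exp\{-(10|s|)^{1+1/p}\}$ for $|s|\ge1/10$. Since $\int K_p=1$, (5.20) gives
$$\Big\|\tilde\psi-\int\psi_\omega\,d\omega\Big\|_2\le Cp^2\mathcal E^{1/2}\le Cp^2\Lambda^{-1/3}\le C\Lambda^{-1/4}.$$
With (5.18), this proves the first half of (5.15).

For the second half, observe that
$$\mathcal F\tilde\psi(t)=\int\exp\{-(h|t|_{Q^{-1}})^p\}\,\mathcal F\psi_\omega(t)\,d\omega.$$
Let $v_d$ be the volume of the unit ball. If $\psi_\omega\not\equiv0$, then $\det Q$ obeys the bound in (5.7). Also $\Gamma(1+d/p)\le e^d$, because $p\ge\log d$. Hence
$$\int\exp\{-(h|t|_{Q^{-1}})^p\}\,dt=v_d\,\Gamma(1+d/p)\,h^{-d}(\det Q)^{1/2}\le\exp(Cd\lambda^{7/8}).$$
Each $\psi_\omega$ is supported in $L+2W$ and satisfies $0\le\psi_\omega\le\pi_\omega^{1/2}w_\omega$. So, by (5.1),
$$\int\|\mathcal F\psi_\omega\|_\infty\,d\omega\le\iint\psi_\omega\le\{\operatorname{vol}(L+2W)\}^{1/2}\le(C\lambda)^d.$$
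This completes the proof of (5.15).

*Step 3: conclusion.* Let $\psi_0\equiv g_0^{1/2}=f/\|f\|_2$. Then $\mathcal F\psi_0=\phi\int\psi_0$. By (5.1), $|\mathcal F\psi_0|\le(C\lambda)^d/N_d$ on the set $\mathcal A\equiv\{|\phi|\le1/N_d\}$. Using (5.2) and (5.15),
$$\frac{\int_{\mathcal A}|\phi|^2}{\int|\phi|^2}=(2\pi)^{-d}\int_{\mathcal A}|\mathcal F\psi_0|^2\le\|\psi_0-\tilde\psi\|_2+\frac{(C\lambda)^d}{N_d}\|\mathcal F\tilde\psi\|_1\le C\Lambda^{-1/4},$$
provided the constant in $N_d$ is large enough. This is part (a).

Off $\mathcal A$ we have $n^{-1}\le n^{-1}N_d^2|\phi|^2$. So part (b) follows from (2.3). $\square$

PROOF OF THEOREM 3.2. Take the unit cube, so that $\int f^2=1$, and suppose $\mathrm{MISE}\le c_0$. Let $T$ have density $(2\pi)^{-d}|\phi|^2$. Its coordinates are independent and symmetric, and $P(|T_i|>1/x)\ge c\min(1,x)$ for $x>0$.

Rescale $M$ so that $\{\kappa\ge\frac12\}$ equals $\{|Mt|\le1\}$, up to its boundary. By (2.2), $P(|MT|>1)\le4c_0$. With $e_i$ the coordinate vectors, Lévy's inequality gives
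$$P\big(\max_i|T_i||Me_i|>1\big)\le8c_0.$$
For small $c_0$, independence then forces $\sum_i|Me_i|\le1$. Hadamard's inequality and the inequality of the means give $|\det M|\le d^{-d}$. The second term in (2.2) now shows that
$$c_0n\ge\tfrac14(2\pi)^{-d}v_dd^d-1,$$
and the theorem follows. $\square$

PROOF OF THEOREM 4.1. By affine equivariance we may suppose that $f$ has mean zero and identity covariance. Its one-dimensional marginals are then unimodal and bounded by 1, with bounded fourth moments. Hence $|\phi(t)|\le2/|t|$. By Chebyshev's inequality, $I/4\preceq\hat\Sigma\preceq4I$ except on an event of probability at most $Cd^2/n$.

Put $\delta\equiv n^{-1/4}$. Off that event,
$$(2\pi)^d\,\mathrm{ISE}\le\int_{|t|\le2n}\big|\hat\phi\,1\{|\hat\phi|\ge\delta\}-\phi\big|^2+\int_{|t|>n/2}|\phi|^2.\tag{5.22}$$
Hoeffding's inequality gives $P(|\hat\phi-\phi|\ge\delta/2)\le4\exp(-n^{1/2}/16)$ at each $t$. So the first integrand has mean at most
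$$|\phi|^21\{|\phi|\le2\delta\}+n^{-1}1\{|\phi|\ge\delta/2\}+16\exp(-n^{1/2}/16).$$
The middle term is at most $4n^{-1/2}|\phi|^2$. The last term, integrated over $|t|\le2n$, is negligible in comparison with $\int|\phi|^2\ge v_d/4$.

Both $2\delta$ and $4/n$ are at most $1/N_d$. Theorem 3.1(a) therefore applies to the first term, and also to the second integral in (5.22). Thus the right side of (5.22) has mean at most $3\varepsilon_d\int|\phi|^2$. Markov's inequality completes the proof. $\square$
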